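# Nested Optimality Forces Feature Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The features that maximize the H-score are nested: the best $k$ are the first $k$ terms of one sequence, the Hirschfeld–Gebelein–Rényi (HGR) maximal correlation functions. We characterize all objectives with this property, among those that are linear in the data and have an analytic, nondegenerate convex normalizer. Suppose that, for a single pair of dimensions $\ell<K$ and all sufficiently weak dependence, some optimal $K$-dimensional feature contains an optimal $\ell$-dimensional feature. We prove that the objective then determines inner products on both feature spaces, and that its optimal features in every dimension up to $K$ are leading singular functions. The inner products may vary with the singular value, which gives nested objectives beyond the orthogonally invariant ones of Eckart–Young–Mirsky theory. This freedom disappears for objectives that are invariant under relabeling and splitting symbols. Such an objective is nested if and only if it learns the HGR functions of every joint distribution, however strong the dependence.

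## 1 Introduction

Principal and canonical correlation analysis produce a sequence of features whose first $k$ terms are optimal for every $k$. One computation therefore serves every budget. Xu and Zheng (2024) obtain the same behavior for neural features and call it *nested optimality*. They equip function spaces with inner products, a *feature geometry*, and decompose the dependence between two variables into singular modes. The modes are learned by summing an objective, the H-score, over the prefixes of a feature vector. Nested dropout (Rippel et al., 2014) and Matryoshka representations (Kusupati et al., 2022) aggregate other losses over prefixes in a similar way. Such aggregation loses nothing exactly when the prefix problems have a common optimum.

In this theory the geometry is chosen first, and nested optimality follows from the Eckart–Young theorem. The resulting features are the HGR functions. They are also optimal for cross-entropy and several information measures, but only to leading order under weak dependence (Huang et al., 2024; Xu et al., 2022). Two questions remain. Does nested optimality require a geometry at all? Does anything single out the HGR functions when the dependence is strong?

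We answer both questions for objectives of the form "expected score minus a convex normalizer." This class contains the H-score, softmax cross-entropy and variational bounds on $f$-divergences. The results are the following.

- **Nesting forces a geometry.** Nesting for one pair of dimensions near independence implies that the optimal features are the leading modes of a *graded geometry*, a family of inner products indexed by the strength of a mode. This is true even if the head is refitted for each prefix, and the converse also holds (Theorem 7).
- **Shared heads force the H-score formula.** If the prefixes share one head, the optimal value is half the sum of the squared strengths (Theorem 8). Graded geometries that are not constant do occur (Proposition 9).
- **Invariance forces the HGR functions.** An objective that is unaffected by relabeling and splitting symbols is nested exactly when it learns the HGR functions of every distribution (Corollary 11). The H-score is the only nested variational objective in the class, and cross-entropy is never nested (Corollary 12).

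Section 2 defines the objectives and Section 3 introduces graded geometries. Section 4 states the characterization, and Section 5 applies it. Sections 6 and 7 discuss earlier work and limitations. All proofs are in the appendix.

## 2 Notations and Preliminaries

### 2.1 Features and Objectives

Let $X$ and $Y$ take values in finite alphabets $\mathcal X$ and $\mathcal Y$, with fixed positive marginals $P_X$ and $P_Y$. Let $V$ and $W$ be linear spaces of zero-mean features of $X$ and $Y$, of dimensions $m$ and $n$, and put $r=\min\{m,n\}$. For $f\in V^k$ and $g\in W^k$, write $f\otimes g=\sum_{i\le k}f_i\otimes g_i$ and $f_{[j]}=(f_1,\dots,f_j)$. We call $g$ the *head*. We regard $M\in V\otimes W$ as a matrix, with column space in $V$ and row space in $W$.

A joint distribution enters through the bilinear form
$$C(u,w)=\mathbb E[u(X)w(Y)],\qquad \langle C,M\rangle=\mathbb E[M(X,Y)].$$
Independence gives $C=0$, and every sufficiently small bilinear form comes from a joint distribution with the given marginals. When $V$ and $W$ contain all zero-mean features, the singular functions of $C$ in $L^2(P_X)$ and $L^2(P_Y)$ are the HGR functions. We allow $C$ to be any bilinear form. Sections 3 and 4 use only that $V$ and $W$ are finite-dimensional real vector spaces.

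**Definition 1.** An *objective* is given by a real analytic function $\Phi:V\otimes W\to\mathbb R$ with everywhere positive definite Hessian, $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Its score and optimal values are
$$S_C(M)=\langle C,M\rangle-\Phi(M),\qquad J_k(C)=\sup_{\operatorname{rank}M\le k}S_C(M).$$
A feature $f\in V^k$ is *optimal* if $\sup_gS_C(f\otimes g)=J_k(C)$.

**Example 2.**

(a) The H-score has $\Phi(M)=\frac12\mathbb E_{P_XP_Y}[M^2]$.

(b) Variational objectives (Nguyen et al., 2010) have $\Phi(M)=\mathbb E_{P_XP_Y}[\psi(M)]-\psi(0)$. We take $\psi$ analytic on $\mathbb R$ with $\psi''>0$.

(c) A softmax classifier with logits $M$ and optimal biases has expected log-likelihood $S_C(M)-H(Y)$, where
$$\Phi(M)=\min_{\beta:\,\mathbb E\beta(Y)=0}\ \mathbb E_{P_X}\log\mathbb E_{P_Y}e^{M(X,Y)+\beta(Y)}.$$
Appendix A.6 checks Definition 1 for this function.

The set $\nabla\Phi(V\otimes W)$ is open and contains $0$. For $C$ in this set, all the suprema above are attained, and the maximizers are locally bounded in $C$. The sets $\{J_1\le s^2/2\}$ are compact and shrink to $\{0\}$ as $s\downarrow0$. Hence
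$$\bar s=\sup\big\{s>0:\{J_1\le s^2/2\}\subset\nabla\Phi(V\otimes W)\big\}$$
is positive. We work on the neighborhood $\mathcal C=\{J_1<\bar s^2/2\}$ of $0$. If $\Phi$ grows faster than linearly, then $\bar s=\infty$ and $\mathcal C$ contains every bilinear form.

### 2.2 Nested Optimality

**Definition 3.** Let $1\le\ell<K$. An objective is *$(\ell,K)$-nested* if, for every $C$ in some neighborhood of $0$, there is an optimal $f\in V^K$ whose prefix $f_{[\ell]}$ is also optimal. It is nested *with shared heads* if one can also choose $g\in W^K$ so that $f\otimes g$ attains $J_K(C)$ and $f_{[\ell]}\otimes g_{[\ell]}$ attains $J_\ell(C)$.

The first notion is deliberately weak. It involves two dimensions, arbitrarily weak dependence, and the features of $X$ only. We always assume $K<r$. Some such restriction is needed, since for $K=m$ every objective is nested.

## 3 Graded Feature Geometry

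We write $G[u,w]$ for the value of a quadratic form $G$ on $V\oplus W$, and put $\hat C[u,w]=2C(u,w)$.

**Definition 4.** A *graded geometry* on $(-\bar s,\bar s)$ consists of inner products $a_s$ on $V$, inner products $b_s$ on $W$, and bilinear forms $L_s$ on $V\times W$. All three are analytic and even in $s$, and $L_0=0$. We require that
$$G(s)[u,w]=s\,a_s(u,u)+s\,b_s(w,w)+2L_s(u,w)$$
have positive definite derivative $G'(s)$. We denote the geometry by $G$ and its norms by $\|\cdot\|_s$.

**Definition 5.** Let $T_C(s)=G(s)-\hat C$. A *mode* of $C$ with *strength* $s\in(0,\bar s)$ is a nonzero $(u,w)\in\ker T_C(s)$, that is, a solution of
$$(C-L_s)(\cdot,w)=s\,a_s(\cdot,u),\qquad (C-L_s)(u,\cdot)=s\,b_s(w,\cdot).\tag{1}$$
The multiplicity of $s$ is $\dim\ker T_C(s)$. Let $\mathcal C_G$ be the set of $C$ such that $T_C(s)\succ0$ for some $s\in(0,\bar s)$.

Thus $s$ is a singular value of $C-L_s$ in the inner products attached to that same $s$. If $a_s$ and $b_s$ are constant and $L_s=0$, this is the ordinary singular value decomposition. The next lemma shows that much of that decomposition survives. It is a case of the theory of monotone nonlinear eigenvalue problems (Duffin, 1955; Rogers, 1964). Appendix A.1 proves it for completeness.

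**Lemma 6.** Let $G$ be a graded geometry.

(a) A form $C$ has at most $\operatorname{rank}C$ strengths, with equality exactly when $C\in\mathcal C_G$. In that case list them as $s_1\ge\dots\ge s_r$, padding with zeros. The $s_i$ are locally Lipschitz in $C$. The number that exceed $s\ge0$ is the number of negative eigenvalues of $T_C(s)$.

(b) The set $\mathcal C_G$ is open and convex, and each $p_j(C)=\sum_is_i(C)^{2j}$ is analytic on it. Forms with $s_1>\dots>s_r>0$ are dense in it. A simple positive strength and its mode $(u_i,w_i)$ depend analytically on $C$, with
$$\nabla s_i=\frac{2\,u_i\otimes w_i}{G'(s_i)[u_i,w_i]}.\tag{2}$$

(c) Let $(u_i,w_i)$, $i\le k$, be modes of any $C$ with distinct strengths. Then $\Gamma=[C(u_i,w_j)]$ has positive definite symmetric part. In particular, $U=\operatorname{span}\{u_i\}$ and $Z=\operatorname{span}\{w_i\}$ have dimension $k$. The *deflation*
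$$C'(u,w)=\sum_{i,j}C(u,w_i)(\Gamma^{-1})_{ij}\,C(u_j,w)$$
has rank $k$ and agrees with $C$ on $U\times W$ and $V\times Z$. It lies in $\mathcal C_G$, and its modes are exactly the given ones, up to scale.

## 4 Characterization of Nested Objectives

### 4.1 Refitted Heads

Let $\Sigma_k=\{\sigma\in\mathbb R^k:\bar s>\sigma_1>\dots>\sigma_k>0\}$. Our main result is proved in Appendix A.2.

**Theorem 7.** Let $\Phi$ be an objective and let $1\le\ell<K<r$. The following are equivalent.

(i) $\Phi$ is $(\ell,K)$-nested.

(ii) For every $C\in\mathcal C$, some $f\in V^K$ has all of its prefixes optimal.

(iii) There is a graded geometry $G$ with $\mathcal C_G=\mathcal C$, and there are analytic functions $F_k$ on $\Sigma_k$ with positive partial derivatives and $F_1(s)=s^2/2$, such that the following holds. Whenever $k\le K$ and $C\in\mathcal C$ has strengths $s_1>\dots>s_{k+1}$,
$$J_k(C)=F_k(s_1,\dots,s_k),$$
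and the unique maximizer of rank at most $k$ is
$$M_k=\sum_{i\le k}\partial_iF_k\,\nabla s_i=\sum_{i\le k}\alpha_i\,u_i\otimes w_i,\qquad\alpha_i>0.\tag{3}$$

The geometry in (iii) is unique up to replacing $(a_s,b_s)$ by $(\tau(s)a_s,\,b_s/\tau(s))$.

Condition (i) mentions no inner product and no invariance. It nevertheless implies that the optimal features of both variables are the leading solutions of (1). They can then be computed by bisection, since $s_i$ is the zero of the $i$-th smallest eigenvalue of $T_C(s)$, which increases with $s$.

The proof first shows that the Hessian of $\Phi$ at $0$ is a tensor product of two inner products. It then shows that each higher Taylor term can be absorbed by changing the geometry and the functions $F_k$. The geometry is recovered from the values of $\Phi$ on rank-one matrices, which avoids any question of convergence. Analytic continuation and interlacing give global optimality.

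### 4.2 Shared Heads

The coefficients $\alpha_i$ in (3) may depend on $k$. Sharing the head removes this freedom, as we show in Appendix A.3.

**Theorem 8.** Let $1\le\ell<K<r$. An objective is $(\ell,K)$-nested with shared heads if and only if Theorem 7(iii) holds with
$$F_k(s_1,\dots,s_k)=\tfrac12\sum_{i\le k}s_i^2,\qquad k\le K.\tag{4}$$
In that case, for every $C\in\mathcal C$ there is a pair $(f,g)$ such that $f_{[k]}\otimes g_{[k]}$ attains $J_k(C)$ for all $k\le K$.

Equation (4) is the formula for the optimal H-score, with strengths in place of singular values.

### 4.3 Objectives With Varying Geometry

One might expect a single pair of inner products to serve all modes. This is false, even with shared heads. The following examples are verified in Appendix A.4.

**Proposition 9.** Let $V=\mathbb R^m$ and $W=\mathbb R^n$ with $r\ge3$. Let $H(s)=O(s^2)$ be a symmetric matrix polynomial on $V\oplus W$ whose diagonal blocks are odd and whose off-diagonal blocks are even. For small $\eta>0$,
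$$G(s)=sI+\eta e^{-s^2}H(s)$$
is a graded geometry on $\mathbb R$. The convex conjugate of $\frac12\sum_is_i(C)^2$ is an objective with this geometry. It satisfies (4), and it has optimal shared-head prefixes in all dimensions for every $C$.

By uniqueness of the geometry, if $H$ has a nonzero off-diagonal block, this objective is not orthogonally invariant for any fixed inner products on $V$ and $W$.

## 5 Applications to Feature Learning

In this section $V$ and $W$ contain all zero-mean features, so $m=|\mathcal X|-1$ and $n=|\mathcal Y|-1$.

### 5.1 A Characterization of Maximal Correlation Functions

An objective built from averages over samples cannot see the names of the symbols. It also cannot see whether a symbol has been split into copies with equal scores.

**Definition 10.** An *invariant family* assigns an objective to each pair of positive marginals, with $\Phi(M)$ jointly continuous in $M$ and the marginals. We require $\Phi'(M\circ(\pi_X,\pi_Y))=\Phi(M)$ for all measure-preserving maps $\pi_X:\mathcal X'\to\mathcal X$ and $\pi_Y:\mathcal Y'\to\mathcal Y$.

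All objectives in Example 2 form invariant families. Appendix A.5 proves the next result.

**Corollary 11.** For an invariant family and $1\le\ell<K$, the following are equivalent.

(a) Its objectives are $(\ell,K)$-nested whenever $|\mathcal X|,|\mathcal Y|\ge K+2$.

(b) For all marginals, $\Phi(M)$ depends only on the $L^2$ singular values of $M$ when $\operatorname{rank}M\le K$.

(c) For every joint distribution with positive marginals and every $k\le\min\{K,r\}$, the top $k$ HGR functions form an optimal feature.

In this case, if the $k$-th singular value of $C$ is larger than the next one, every maximizer of rank at most $k$ has its column and row spaces inside the spans of the top $k$ HGR functions.

Statement (c) is exact and places no limit on the strength of the dependence. Changing an invariant objective while keeping it nested can therefore change the weights of the HGR functions, but cannot replace them.

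### 5.2 Variational Objectives and Classification Networks

For the familiar objectives, a single pair of marginals already decides the matter. See Appendix A.6.

**Corollary 12.** Fix any positive marginals and any $1\le\ell<K\le\min\{|\mathcal X|,|\mathcal Y|\}-2$.

(a) A variational objective is $(\ell,K)$-nested if and only if $\psi$ is quadratic, so that it is a rescaled H-score.

(b) Cross-entropy is not $(\ell,K)$-nested. There are joint distributions arbitrarily close to independence for which no optimal $K$-dimensional softmax feature has an optimal $\ell$-dimensional feature in its span.

Cross-entropy agrees with the H-score to second order near independence (Xu and Zheng, 2024). The proof of (b) shows that its third-order term already destroys nested optimality.

## 6 Related Works

**Nested features.** The closest work is Xu and Zheng (2024), which proves nested optimality for the H-score. Ryu et al. (2024) use nesting to compute operator singular value decompositions. Rippel et al. (2014), Zaccone et al. (2026) and Talukder et al. (2026) establish ordered recovery for squared-error or Fisher objectives. These results start from a spectral problem and deduce nesting. Theorem 7 runs in the other direction.

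**Universality of maximal correlation.** Huang et al. (2024) and Xu et al. (2022) derive the HGR functions from many criteria under weak dependence. Ray et al. (2026) study how low-rank features change with the discrepancy being minimized. Corollary 11 instead characterizes the HGR functions by two properties of the objective. Its invariance requirement is in the spirit of Chentsov (1982).

**Low-rank approximation.** Orthogonal invariance is a classical sufficient condition for spectral solutions (Eckart and Young, 1936; Mirsky, 1960; Lewis, 1995). Trager et al. (2020) and Kozhasov et al. (2023) show that the Frobenius metric is special in the structure and number of its critical points. Mor (2025) characterizes the tubal tensor products that obey an Eckart–Young theorem. We know of no earlier characterization of the convex objectives whose low-rank optima are nested. The question parallels the characterization of matroids by optimality of the greedy algorithm (Edmonds, 1971).

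**Borrowed ideas.** Lemma 6 follows Duffin (1955) and Rogers (1964). The harmonic argument in Step 3 of the main proof is in the spirit of Gleason (1957). It gives a real, rectangular version of the representation of orthogonally additive polynomials by Palazuelos et al. (2008).

## 7 Conclusions and Discussion

Within the class of Definition 1, nested optimality is equivalent to a modal decomposition in a graded geometry. For invariant objectives the modes are the HGR functions. The feature geometry of Xu and Zheng can thus be derived from the requirement that one representation serve several dimensions without loss.

Analyticity is used both to pass from Taylor coefficients to identities and to leave the neighborhood of independence. We do not classify merely smooth objectives. For a general $\Phi$ that is not superlinear, Theorem 7 covers only the set $\mathcal C$, although Corollary 11 has no such restriction. Losses whose data term is nonlinear in the score, such as finite-batch InfoNCE, lie outside Definition 1. It also remains open whether approximate nesting forces an approximate geometry.

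## Appendix A. Proofs

We use three classical results.

- *Finsler's lemma.* If a quadratic form $A$ is positive at every nonzero zero of a quadratic form $D$, then $A+\mu D\succ0$ for some real $\mu$.
- *Ehresmann's theorem.* A proper submersion to a connected manifold is a locally trivial fibration.
- *Von Neumann's trace inequality.* We have $\langle C,M\rangle\le\sum_i\sigma_i(C)\sigma_i(M)$, with equality exactly when $C$ and $M$ have a simultaneous ordered singular value decomposition (see Lewis, 1995).

Throughout, put
$$\Phi^\epsilon(M)=\Phi(\epsilon M)/\epsilon^2,\qquad G^\epsilon(s)=G(\epsilon s)/\epsilon.$$
Both extend analytically to $\epsilon=0$. For $\epsilon>0$, the modes of $C$ for $G^\epsilon$ are those of $\epsilon C$ for $G$, with strengths divided by $\epsilon$.

### A.1 Proof of Lemma 6

Fix bases of $V$ and $W$. Since $G'\succ0$, each ordered eigenvalue of $T_C(s)$ is strictly increasing in $s$, with slope bounded away from zero on compact intervals. The matrix $T_C(0)=-\hat C$ has $\operatorname{rank}C$ negative eigenvalues. Together with Weyl's perturbation inequality, this gives (a). Monotonicity also shows that $\mathcal C_G$ is an increasing union of open convex sets.

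Let $\Theta=\operatorname{diag}(I,-I)$. Then $T_C(-s)=-\Theta T_C(s)\Theta$. For $C\in\mathcal C_G$, each of the $m+n$ eigenvalues therefore vanishes exactly once, at $0$ or at some $\pm s_i$. Because $G'\succ0$, the order of each real zero of $\det T_C$ equals the dimension of the kernel.

Take a contour that encloses these zeros and no other complex zero. For nearby $C$ it still encloses $m+n$ zeros, which must be the real ones. Hence
$$2p_j(C)=\frac1{2\pi\mathrm i}\oint s^{2j}\,d\log\det T_C(s)$$
is analytic.

The function $\prod_is_i^2\prod_{i<j}(s_i^2-s_j^2)^2$ is a polynomial in the $p_j$. It is not identically zero, since $s_i(\epsilon C)/\epsilon$ tends to the $i$-th singular value of $C$ for $(a_0,b_0)$. This gives density. The implicit function theorem gives analyticity of simple modes, and differentiating $T_C(s_i)(u_i,w_i)=0$ gives (2).

For (c), order the given strengths as $t_1>\dots>t_k$ and put $x_i=(u_i,w_i)$. We claim that every nontrivial combination $x$ of $x_1,\dots,x_j$ is nonzero and satisfies $T_C(t_j)[x]\le0$. Write $x=x'+\alpha x_j$. Then $T_C(t_j)[x]=T_C(t_j)[x']$. If $x'$ is a nontrivial combination, this value is negative by induction and monotonicity. Otherwise $x=\alpha x_j$, and the claim is clear.

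It follows that $T_C(0)[x]<0$ for every nontrivial combination $x$. This says that $\Gamma+\Gamma^\top\succ0$. Substitution shows that $C'$ agrees with $C$ on $U\times W$ and $V\times Z$, so it inherits the $k$ modes. It has rank $k$, and (a) completes the proof. ∎

### A.2 Proof of Theorem 7

Clearly (ii) implies (i). Condition (iii) gives (ii) on a dense subset of $\mathcal C$. It extends to all of $\mathcal C$ because flags of subspaces form a compact set and maximizers are locally bounded.

For uniqueness, (iii) and continuity give, for $0<s<\bar s$,
$$\{J_1\le s^2/2\}=\{C:\ (C-L_s)(u,w)\le s\|u\|_s\|w\|_s\text{ for all }u,w\}.\tag{5}$$
This convex body has center $L_s$. After centering, its support function at $u\otimes w$ is $s\|u\|_s\|w\|_s$. Both are therefore determined by $\Phi$.

We now assume (i) and prove (iii) in five steps.

#### Step 1: The quadratic term

We show that $q=\nabla^2\Phi(0)$ is a tensor product of inner products.

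By convexity, $\Phi(M)\ge\kappa\min\{\|M\|^2,\|M\|\}$ for some $\kappa>0$. Hence the rank-constrained maximizers of $\langle C,M\rangle-\Phi^\epsilon(M)$ stay bounded as $\epsilon\to0$. Their limit points are maximizers for $\Phi^0(M)=q(M,M)/2$. By compactness, $\Phi^0$ has the property in Definition 3 for every $C$. For $C=q(A,\cdot)$, its maximizers are the best low-rank approximations of $A$ in the norm of $q$.

We use the following consequence of the tubular neighborhood theorem. Suppose $M$ has rank $k$, and $Y$ is small and $q$-orthogonal to the tangent space $\operatorname{col}M\otimes W+V\otimes\operatorname{row}M$. Then $M$ is the unique best approximation of $M+Y$ of rank at most $k$.

Fix subspaces $U\subset V$ and $Z\subset W$ of dimension $K$.

*Claim 1. Every $A\in U\otimes Z$ of rank $K$ has a best rank-$\ell$ approximation in $U\otimes Z$.*

Let $R$ be a small form that vanishes on $U\times W$ and $V\times Z$. For the data $q(A,\cdot)+R$, the unique rank-$K$ maximizer is $A$. By nesting, some rank-$\ell$ maximizer lies in $U\otimes W$. On that space the score does not depend on $R$. Thus a single $M'\in U\otimes W$ is a rank-$\ell$ maximizer for all such $R$, including $R=0$.

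Subtracting the stationarity conditions shows that every such $R$ annihilates $V\otimes\operatorname{row}M'$. Since $U\ne V$, this forces $\operatorname{row}M'\subset Z$.

*Claim 2. Let $U_0\subset U$ and $Z_0\subset Z$ have dimension $\ell$. If $Y\in U\otimes Z$ is $q$-orthogonal to $U_0\otimes Z+U\otimes Z_0$, then it is $q$-orthogonal to $U_0\otimes W$.*

These $Y$ map isomorphically onto $(U/U_0)\otimes(Z/Z_0)$. By density we may assume that the image of $Y$ has rank $K-\ell$. Take $M\in U_0\otimes Z_0$ of rank $\ell$. For small $t\ne0$, the matrix $M+tY$ has rank $K$, and its unique best rank-$\ell$ approximation within $U\otimes Z$ is $M$. By Claim 1, $M$ is also best within $V\otimes W$. Stationarity gives Claim 2.

Now fix $w\in W$. For $\rho\in U^*\otimes Z^*$, let $Y_\rho\in U\otimes Z$ represent $\rho$ with respect to $q$. Define a linear map into $U^*$ by $\Lambda(\rho)(u)=q(Y_\rho,u\otimes w)$.

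Suppose $\rho=\alpha\otimes\beta$ and $u\in\ker\alpha$. Apply Claim 2 with $u\in U_0\subset\ker\alpha$ and $Z_0\subset\ker\beta$. It gives $\Lambda(\rho)(u)=0$, so $\Lambda(\alpha\otimes\beta)$ is a multiple of $\alpha$. A linear map for which every vector is an eigenvector is scalar. Hence $\Lambda(\alpha\otimes\beta)=\beta(z)\alpha$ for some $z\in Z$. Equivalently, $U\otimes(w-z)$ is $q$-orthogonal to $U\otimes Z$.

Thus $Z$ has a complement $Z^c$ with $U\otimes Z^c\perp_qU\otimes Z$. For each nonzero $u\in U$, this must be the orthogonal complement of $Z$ for the inner product $B_u=q(u\otimes\cdot,u\otimes\cdot)$.

Suppose $B_u(w,w')=0$. Since $K<n$, we can choose $Z$ containing $w$ and $B_u$-orthogonal to $w'$. Then $q(v\otimes w,v'\otimes w')=0$ for all $v,v'\in U$. A bilinear form that vanishes on all $B_u$-orthogonal pairs is a multiple of $B_u$. Finally, any two vectors of $V$ lie in a common $U$, since $K\ge2$. It follows that
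$$q(v\otimes w,v'\otimes w')=a(v,v')\,b(w,w')$$
for inner products $a$ and $b$.

From now on we use orthonormal bases for $a$ and $b$, so that $\Phi(M)=\frac12\|M\|^2+O(\|M\|^3)$.

#### Step 2: Critical branches and model objectives

The first two constructions below apply to any analytic germ $\Phi=\frac12\|M\|^2+O(\|M\|^3)$.

*Critical branches.* Call $C$ *generic* if its singular values satisfy $\sigma_1>\dots>\sigma_r>0$. Let $C_k$ be its rank-$k$ truncation. On the rank-$k$ manifold, the critical points of $\langle C,M\rangle-\frac12\|M\|^2$ solve $(C-M)M^\top=0$ and $M^\top(C-M)=0$.

Perturb $C$ by $D$ and linearize at $C_k$. In singular bases, the tangent displacement $\Xi$ satisfies, for $i\le k<j\le r$,
$$\sigma_i\Xi_{ji}-\sigma_j\Xi_{ij}=\sigma_iD_{ji},\qquad \sigma_i\Xi_{ij}-\sigma_j\Xi_{ji}=\sigma_iD_{ij}.$$
Its other free entries equal those of $D$. The solution is unique, so $C_k$ is a nondegenerate critical point. The orthogonal projector $\Pi_k$ onto the column space changes by
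$$(\dot\Pi_k)_{ji}=\frac{\Xi_{ji}}{\sigma_i}=\frac{\sigma_iD_{ji}+\sigma_jD_{ij}}{\sigma_i^2-\sigma_j^2}.\tag{6}$$

By nondegeneracy, $\langle C,M\rangle-\Phi^\epsilon(M)$ has a unique rank-$k$ critical point $M_k(\epsilon)$ near $C_k$, and it is analytic in $\epsilon$. For our given objective and small $\epsilon$, this is the unique global maximizer, by the convergence noted in Step 1. Hence (i) gives
$$(I-\Pi_K(\epsilon))\,\Pi_\ell(\epsilon)=0.\tag{7}$$

*Rank-one profile.* For $M\ne0$ of rank one, put $h(t)=\Phi(tM)$. The function
$$s(t)=\operatorname{sgn}(t)\sqrt{2\,(th'(t)-h(t))}$$
is analytic with positive derivative, because $th'(t)-h(t)=\int_0^t\tau h''(\tau)\,d\tau$. Let $t(s)$ be its inverse. Define $N_s(M)=h'(t(s))$ and $N_s(0)=0$. Then
$$\partial_sN_s(M)=s/t(s)>0,\qquad N_{-s}(M)=-N_s(-M),\qquad h(t(s))=t(s)N_s(M)-s^2/2.\tag{8}$$
In particular, $N$ determines $\Phi$ on small rank-one matrices. For $s>0$ we also have
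$$N_s(M)=\min_{t>0}\frac{\Phi(tM)+s^2/2}{t},\tag{9}$$
so $N_s$ is positively homogeneous.

*Models.* A *model* is a pair $(G,F)$ of the following kind. The graded geometry $G$ is defined near $0$ and has $G'(0)=I$. The function $F$ equals $\frac12\sum_{i\le K}\sigma_i^2$ plus a symmetric polynomial in $\sigma_1^2,\dots,\sigma_K^2$ in which every monomial involves at least two variables.

Write $F$ as a polynomial $Q$ in the power sums $\sum_i\sigma_i^{2j}$, $j\le K$, and set
$$\Psi(C)=Q(p_1(C),\dots,p_K(C)).$$
By Lemma 6, $\Psi$ is analytic near $0$, and $\Psi(C)=\frac12\|C\|^2+O(\|C\|^3)$. Let $\Phi_{G,F}$ be its local Legendre transform. Models have three properties.

**(M1)** Let $C$ be small and of rank $k\le K$, with $k$ distinct strengths. Then $\Psi(C)=F(s_1,\dots,s_k,0,\dots,0)$. The matrix $M=\nabla\Psi(C)$ is a combination of the $u_i\otimes w_i$, and $\nabla\Phi_{G,F}(M)=C$.

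Indeed, the vanishing strengths are Lipschitz and enter $p_j$ through even powers. They therefore contribute nothing to the gradient, and (2) applies to the others.

**(M2)** The germ $\Phi_{G,F}$ satisfies (7).

For generic $C$, deflate $\epsilon C$ to its top $k$ modes, obtaining $C'$, and put $M=\nabla\Psi(C')$. As $\epsilon\to0$, we have $M/\epsilon\to C_k$. By (M1), the column and row spaces of $M$ are spanned by these modes. By Lemma 6(c), the form $\epsilon C-\nabla\Phi_{G,F}(M)=\epsilon C-C'$ annihilates the tangent space at $M$. So $M/\epsilon$ is the critical branch, and its column spaces increase with $k$.

**(M3)** The profile of $\Phi_{G,F}$ is $N_s(u\otimes w)=s\|u\|_s\|w\|_s+L_s(u,w)$.

Take small $s>0$ and $\|u\|_s=\|w\|_s=1$. The form $L_s+s\,a_s(u,\cdot)\otimes b_s(w,\cdot)$ has the mode $(u,w)$ with strength $s$. Deflate it to a rank-one form $C$. Then $\Psi(C)=s^2/2$ and $\nabla\Psi(C)=t\,u\otimes w$ with $t>0$. Legendre duality gives $t=t(s)$. Therefore $N_s(u\otimes w)=C(u,w)=s+L_s(u,w)$.

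#### Step 3: Absorbing one more Taylor term

**Lemma 13.** Let $\Phi$ be $(\ell,K)$-nested and let $d\ge3$. Suppose $\Phi-\Phi_{G,F}=O(\|M\|^d)$ on matrices of rank at most $K$. Let $\delta$ be the degree-$d$ Taylor term of this difference. Then there is a symmetric matrix $H$ such that
$$\delta(u\otimes w)=H[u,w]\quad\text{for unit vectors }u,w.\tag{10}$$
It is block diagonal for even $d$ and block off-diagonal for odd $d$. Moreover, for some polynomial $\varphi$, the model $(G+2s^{d-1}H,\,F-\varphi)$ agrees with $\Phi$ up to $O(\|M\|^{d+1})$ on matrices of rank at most $K$.

*Proof.* The lower Taylor terms of the difference vanish on the cone of matrices of rank at most $K$. On that cone, the rescaled objectives therefore differ by $\epsilon^{d-2}\delta+O(\epsilon^{d-1})$.

Fix a generic $C=\sum_i\sigma_iu_i\otimes w_i$, with orthonormal singular vectors. The leading difference between the two rank-$k$ branches is $\epsilon^{d-2}$ times the linear response to $D=-\nabla\delta(C_k)$. Both objectives satisfy (7). Subtract the two identities and take the $(j,i)$ entry at order $\epsilon^{d-2}$, where $i\le\ell$ and $j=K+1$. By (6),
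$$\sigma_i\Delta_{ji}+\sigma_j\Delta_{ij}=0,\qquad\Delta=\nabla\delta(C_K)-\nabla\delta(C_\ell).$$
The matrix $\Delta$ does not depend on $\sigma_j$, so both entries vanish.

Here $u_j$ can be any unit vector orthogonal to $u_1,\dots,u_K$, and similarly for $w_j$. Thus $\delta(C_K)-\delta(C_\ell)$ has zero derivative as $u_i$ moves on the unit sphere orthogonal to the other $K-1$ vectors. This sphere is connected because $K<m$. We conclude that $\delta(C_K)-\delta(C_\ell)$ is unchanged when one $u_i$ with $i\le\ell$ is replaced, keeping the frame orthonormal. The same holds for $w_i$.

Expand
$$\delta\Big(\sum_{i\le K}\sigma_iu_i\otimes w_i\Big)=\sum_\nu c_\nu\,\sigma^\nu,$$
where the coefficients are functions of the two frames. Suppose $\sigma^\nu$ involves at least two variables. Given any index $i$, there is $i'\ne i$ with $\nu_{i'}>0$. Relabel the indices so that $i\le\ell<i'$. Then $c_\nu$ is a coefficient of the polynomial $\delta(C_K)-\delta(C_\ell)$, so it is unchanged when $u_i$ or $w_i$ is replaced.

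Single replacements connect any two orthonormal $K$-frames in $\mathbb R^m$. Indeed, $SO(m)$ acts transitively on these frames and is generated by rotations in the coordinate planes $(i,m)$. The same is true in $\mathbb R^n$. Hence $c_\nu$ is constant, and
$$\delta\Big(\sum_{i\le K}\sigma_iu_i\otimes w_i\Big)=\sum_{i\le K}\sigma_i^d\,\delta(u_i\otimes w_i)+\varphi(\sigma).\tag{11}$$
The polynomial $\varphi$ is symmetric and contains only mixed monomials. It is even in each variable, as one sees by changing the sign of $u_i$. It is therefore a polynomial in the functions $\operatorname{tr}(M^\top M)^j$, $j\le K$. Subtracting this polynomial from $\delta$ leaves a polynomial $\delta_0$ that satisfies (11) with $\varphi=0$.

Let $u_\theta$ and $w_\omega$ parametrize the unit circles of two planes in $V$ and $W$. For fixed $c$, the matrix
$$E=u_\theta\otimes w_{\theta+c}+u_{\theta+\pi/2}\otimes w_{\theta+c+\pi/2}$$
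does not depend on $\theta$. Differentiate (11) for $\delta_0$ in $\sigma_1$ at $\sigma=(1,1,0,\dots,0)$. This gives
$$d\cdot\delta(u_\theta\otimes w_{\theta+c})=\langle\nabla\delta_0(E),\,u_\theta\otimes w_{\theta+c}\rangle.$$
The right side has only the frequencies $0,\pm2$ in $\theta$. So each Fourier frequency $(j,j')$ of $\delta(u_\theta\otimes w_\omega)$ satisfies $|j+j'|\le2$. Reversing one circle gives $|j-j'|\le2$. Also $j\equiv j'\equiv d\pmod 2$.

If $d$ is odd, only $(\pm1,\pm1)$ remain. Extend $\delta(u\otimes w)$ from unit vectors so that it has degree one in each argument. The extension is bilinear on every pair of planes, and hence bilinear.

If $d$ is even, only $(0,0)$, $(\pm2,0)$ and $(0,\pm2)$ remain. Then, for all unit vectors,
$$\delta(u\otimes w)=\delta(u\otimes w_0)+\delta(u_0\otimes w)-\delta(u_0\otimes w_0).$$
The degree-two extensions of the first two terms are quadratic on every plane. By the parallelogram law, they are quadratic forms. This proves (10).

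It remains to check the new model. Its geometry has the required parities and is valid on a smaller interval. For generic $C$, first-order perturbation of a simple eigenvalue shows that adding $2s^{d-1}H$ to $G$ changes $s_i(\epsilon C)$ by
$$-\epsilon^{d-1}\sigma_i^{d-1}H[u_i,w_i]+O(\epsilon^d).$$
Together with the change in $F$, this changes $\Psi$ by $-\tilde\delta+O(\|C\|^{d+1})$. Here $\tilde\delta$ is a homogeneous polynomial of degree $d$ which, by (10) and (11), equals $\delta$ on matrices of rank at most $K$. Both Legendre transforms are attained at points $M+O(\|M\|^2)$. They therefore differ by $\tilde\delta(M)+O(\|M\|^{d+1})$, as required. ∎

#### Step 4: Recovering the geometry

Start with the model $G(s)=sI$, $F=\frac12\sum\sigma_i^2$, and apply Lemma 13 repeatedly. For every $d$, the profile $N_s$ of $\Phi$ agrees up to $O(s^d)$ with a profile of the form (M3).

The profile of $\Phi$ is defined on all of $(-\bar s,\bar s)$. To see this, note that $J_1(\nabla\Phi(tM))=s(t)^2/2$ for $M$ of rank one. If $s(t)$ stayed below some $s'<\bar s$ as $t\to\infty$, then $\nabla\Phi(tM)$ would stay in a compact subset of the range of the diffeomorphism $\nabla\Phi$. This is impossible. Negative $t$ is handled by using $-M$.

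Define
$$L_s(u,w)=\frac{N_s(u\otimes w)-N_s(-u\otimes w)}2,\qquad\rho_s(u,w)=\frac{N_s(u\otimes w)+N_s(-u\otimes w)}{2s}.$$
By (8), these are analytic and even in $s$. Moreover $L_0=0$, $\rho_0(u,w)=\|u\|\|w\|$, and $\rho_s>0$ on nonzero vectors. Consider the following identities:

- additivity of $L_s$ in each argument;
- the parallelogram law for $\rho_s^2$ in each argument;
- $\rho_s(u,w)\rho_s(u',w')=\rho_s(u,w')\rho_s(u',w)$.

Each holds for every model. For fixed vectors, its defect is therefore an analytic function of $s$ that vanishes to infinite order at $0$. So all of them hold on $(-\bar s,\bar s)$. Fix unit vectors $u_0,w_0$ and put
$$a_s(u,u)=\rho_s(u,w_0)^2,\qquad b_s(w,w)=\rho_s(u_0,w)^2/\rho_s(u_0,w_0)^2.$$
These are inner products, and $N_s(u\otimes w)=s\|u\|_s\|w\|_s+L_s(u,w)$.

We must still arrange $G'\succ0$. Let $D_s[u,w]=\|u\|_s^2-\|w\|_s^2$. At every nonzero zero of $D_s$,
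$$G'(s)[u,w]=2\,\partial_sN_s(u\otimes w)>0.$$
By Finsler's lemma, $G'(s)+\mu D_s\succ0$ on a nonempty interval of $\mu$. This interval is bounded because $D_s$ is indefinite. Let $\mu(s)$ maximize
$$\log\det(G'(s)+\mu D_s)-(m-n)\mu$$
on it. The second derivative in $\mu$ is negative, so $\mu(s)$ is analytic. It is even, and $\mu(0)=0$.

Put $\tau(s)=\exp\int_0^s\mu(t)\,dt/t$ and replace $(a_s,b_s)$ by $(\tau a_s,b_s/\tau)$. The new derivative at $(u,w)$ is
$$(G'+\mu D_s)[\sqrt\tau\,u,\ w/\sqrt\tau],$$
which is positive definite. We now have a graded geometry $G$ with $G'(0)=I$.

By (9), $J_1(C)\le s^2/2$ holds exactly when $C(u,w)\le N_s(u\otimes w)$ for all $u,w$. This is equivalent to $T_C(s)\succeq0$. Hence $\mathcal C_G=\mathcal C$ and $J_1=s_1^2/2$.

Now repeat the induction, starting from this $G$. By (M3) and (8), every model $(G,F)$ agrees with $\Phi$ on small rank-one matrices. We can therefore take $H=0$ at each stage. We have shown:

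> $(\ast)$ We have $\mathcal C_G\subset\nabla\Phi(V\otimes W)$. For every $d$, there is $F^{(d)}$ such that $\Phi-\Phi_{G,F^{(d)}}=O(\|M\|^{d+1})$ on matrices of rank at most $K$.

#### Step 5: Continuation and global optimality

This step uses only $(\ast)$. For $k\le K$, let $\mathcal G_k$ be the analytic manifold of rank-$k$ forms that have $k$ distinct positive strengths.

*Connectedness.* Let $C\in\mathcal G_k$ have mode spans $U$ and $Z$. The restriction of $C$ to $U\times Z$ is invertible, so it can be varied freely among rank-$k$ forms. By (2), the map $\mathbf s=(s_1,\dots,s_k):\mathcal G_k\to\Sigma_k$ is a submersion.

It is also proper. The inequality $T_C(s_1)\succeq0$ bounds $C$, and a limit with $k$ distinct positive strengths has rank $k$ by Lemma 6(a). The same arguments apply jointly to the geometries $G^\epsilon$, $0\le\epsilon\le1$, and the map $(\epsilon,C)\mapsto(\epsilon,\mathbf s)$.

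By Ehresmann's theorem, every fiber is diffeomorphic to a fiber at $\epsilon=0$. That fiber is the set of rank-$k$ matrices with prescribed singular values, which is connected since $k<r$. Thus the fibers of $\mathbf s$ are nonempty and connected, and $\mathcal G_k$ is connected.

*Stationarity.* For $C\in\mathcal G_k$, let $M(C)$ be the unique maximizer of $S_C$ on $U\otimes Z$. It depends analytically on $C$. We claim that
$$M(C)=\sum_{i\le k}\alpha_iu_i\otimes w_i,\qquad C-\nabla\Phi(M(C))\text{ annihilates }U\otimes W+V\otimes Z,\tag{12}$$
and that
$$\nabla\Phi(M(C))=C\quad\text{if }k<K.\tag{13}$$

Let $C^\circ$ range over a small open set of rank-$k$ matrices with distinct positive singular values, and take $C=\epsilon C^\circ$. The modes and $M(C)/\epsilon$ are analytic in $(\epsilon,C^\circ)$ across $\epsilon=0$. By (M1), every model $(G,F^{(d)})$ satisfies (12) and (13).

Write $\Phi-\Phi_{G,F^{(d)}}=R_d+O(\|M\|^{d+1})$, where the polynomial $R_d$ vanishes on matrices of rank at most $K$. At points of $U\otimes Z$, its gradient annihilates $U\otimes W$ and $V\otimes Z$, since these spaces consist of such matrices. If $k<K$, its gradient vanishes there, since any rank-one matrix can be added without leaving that set.

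The defects in (12) and (13) are therefore $O(\epsilon^d)$ for every $d$. By analyticity they vanish on an open subset of $\mathcal G_k$. By connectedness they vanish everywhere.

*Positivity.* Fix $i$, and let $C'$ be the deflation of $C$ that drops mode $i$. If $k=1$, take $C'=M(C')=0$. The matrices $M(C)$ and $M(C')$ lie in $U\otimes Z$. By (12) and (13), the gradients of $\Phi$ at these two points agree on that space with $C$ and $C'$, which differ there. Strict convexity gives
$$0<\langle C-C',\,M(C)-M(C')\rangle=\alpha_i\,(C-C')(u_i,w_i).$$
The last factor is a Schur complement in $\Gamma$, and hence a ratio of two principal minors. Both minors are positive because $\Gamma+\Gamma^\top\succ0$. Thus $\alpha_i>0$.

*The functions $F_k$.* By (12), the differential of $S_C(M(C))$ on $\mathcal G_k$ is
$$\langle dC,M(C)\rangle=\tfrac12\sum_{i\le k}\alpha_i\,G'(s_i)[u_i,w_i]\,ds_i.$$
The fibers of $\mathbf s$ are connected, so $S_C(M(C))=F_k(\mathbf s(C))$ for an analytic $F_k$ with positive partial derivatives. The comparison with models also gives
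$$F_k(\epsilon\sigma)=F^{(d)}(\epsilon\sigma_1,\dots,\epsilon\sigma_k,0,\dots,0)+O(\epsilon^{d+1}).\tag{14}$$
The left side extends analytically in $(\epsilon,\sigma)$ across $\epsilon=0$, as one sees by taking a local analytic section of the submersion $(\epsilon,\mathbf s)$.

*Optimality.* Let $C\in\mathcal C_G$ have $s_1>\dots>s_{k+1}$. Deflating to its top $k$ modes shows that $J_k(C)\ge F_k(s_1,\dots,s_k)$, and that the matrix (3) has this score.

For the reverse inequality, fix any $k$-dimensional subspaces $U\subset V$ and $Z\subset W$. We must show that
$$\max_{U\otimes Z}S_C\le F_k(s_1,\dots,s_k).$$
Restrict $C$ and $G$ to these subspaces. Both sides are continuous in $C$. By Lemma 6(b), we may assume that the restriction has strengths $t_1>\dots>t_k>0$. Its modes $(u_i,w_i)$ then give bases of $U$ and $Z$. Restricting a quadratic form cannot increase its number of negative eigenvalues, so $t_i\le s_i$ by Lemma 6(a).

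Extend the restriction of $C$ to a form on $V\times W$ by prescribing its values on $V\times\{w_i\}$ and $\{u_i\}\times W$ according to (1), with strength $t_i$. These prescriptions are consistent because (1) already holds on $U\times Z$. Deflating the extension gives $C'\in\mathcal G_k$ with strengths $t_i$ and mode spans $U$ and $Z$. It agrees with $C$ on $U\times Z$. Since $F_k$ is increasing on the convex set $\Sigma_k$,
$$\max_{U\otimes Z}S_C=F_k(t_1,\dots,t_k)\le F_k(s_1,\dots,s_k).$$

Hence $J_k=F_k(s_1,\dots,s_k)$ near $C$, so the convex function $J_k$ is differentiable at $C$. Every maximizer is a subgradient of $J_k$, and the maximizer is therefore unique. This proves (iii). ∎

### A.3 Proof of Theorem 8

Suppose the heads are shared, and apply Theorem 7. For small $C\in\mathcal G_K$, uniqueness of the maximizers gives $\operatorname{rank}(M_K-M_\ell)\le K-\ell$. By (3), this difference is diagonal in the linearly independent modes, and its last $K-\ell$ coefficients are nonzero. Its first $\ell$ coefficients must therefore vanish.

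Every small $\sigma\in\Sigma_K$ is the strength vector of a small $C\in\mathcal G_K$. Thus $\partial_1F_K=\partial_1F_\ell$ for small $\sigma$, and so $\partial_1\partial_KF_K=0$ there. By (14), $F^{(d)}$ has no monomial of degree at most $d$ that involves both $\sigma_1$ and $\sigma_K$. By symmetry it has no mixed monomial of degree at most $d$. Hence $F_k(\epsilon\sigma)-\frac12\epsilon^2\|\sigma\|^2$ vanishes to infinite order at $\epsilon=0$, for each $k\le K$. Analyticity gives (4).

Conversely, (4) gives $M_k=\sum_{i\le k}s_i\nabla s_i$, so consecutive maximizers differ by rank-one matrices. This gives $(f,g)$ when the strengths are distinct. The general case follows by density and local boundedness of the maximizers. ∎

### A.4 Proof of Proposition 9

Put $E(s)=\eta e^{-s^2}H(s)$. For small $\eta$, we have $G'\succeq I/2$ on $\mathbb R$ and $\|E(s)\|_{\rm op}\le1/2$ on the strip $|\operatorname{Im}s|\le1$. So $G$ is a graded geometry, and $\mathcal C_G$ contains every form.

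On the boundary of a sufficiently long rectangle spanning the strip, $\|(s-\hat C)^{-1}\|_{\rm op}\le1$. By the argument principle, $\det T_C$ has exactly $m+n$ zeros inside. They are its real zeros. For $\Psi=\frac12\sum_is_i^2$, integration by parts gives
$$\Psi(C)=\tfrac12\|C\|^2-\frac1{4\pi\mathrm i}\oint s\,\operatorname{tr}\log\big(I+(s-\hat C)^{-1}E(s)\big)\,ds.$$
Move the vertical sides to infinity. Because of the Gaussian factor and the resolvent bound, the second derivatives of the integral in $C$ are $O(\eta)$, uniformly in $C$. Hence $I/2\preceq\nabla^2\Psi\preceq2I$ for small $\eta$.

The conjugate of $\Psi$ is therefore an objective with surjective gradient. It satisfies $(\ast)$ with $K=r-1$ and $F^{(d)}=\frac12\sum\sigma_i^2$. Step 5 and (14) give (3) and (4) for $k<r$. For $k=r$ and distinct positive strengths, the maximizer is $\nabla\Psi=\sum_is_i\nabla s_i$. Density completes the proof. ∎

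### A.5 Proof of Corollary 11

Assume (a), and first take uniform marginals on alphabets with at least $K+2$ symbols. The body (5) is invariant under permutations of either alphabet. So are its center $L_s$ and the product $\|u\|_s\|w\|_s$.

The zero-mean functions form a nontrivial irreducible representation of the symmetric group. Therefore $L_s=0$, and $a_s$ and $b_s$ are multiples of the $L^2$ inner products. The strengths of $C$ then depend only on its ordinary singular values. By Theorem 7 and continuity, $J_K$ is orthogonally invariant on $\mathcal C$.

For small $M$ of rank at most $K$,
$$\Phi(M)=\max_{C\in\mathcal C}\big(\langle C,M\rangle-J_K(C)\big),$$
with the maximum at $C=\nabla\Phi(M)$. Thus $\Phi(O_1MO_2)=\Phi(M)$ for orthogonal $O_1$ and $O_2$. Analyticity along rays extends this to all $M$ of rank at most $K$.

Rational marginals are images of uniform marginals on large alphabets, and pullback preserves singular values. This gives (b) for rational marginals. For general marginals, approximate them by rational ones, and center and orthonormalize the singular functions accordingly. Continuity then gives (b).

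Assume (b). Given $M$ of rank at most $k$, keep its singular values and replace its singular functions by the top HGR functions. This preserves $\Phi$, and by the trace inequality it does not decrease $\langle C,M\rangle$. So (c) holds. The equality case of the trace inequality gives the final assertion. Finally, (c) implies (a), because every small $C$ comes from a joint distribution. ∎

### A.6 Proof of Corollary 12

We first check Example 2(c). Consider $\mathbb E_{P_X}\log\mathbb E_{P_Y}e^{M+\beta}$ as a function of $(M,\beta)$. Its Hessian in the direction $(\dot M,\dot\beta)$ is an average of variances over $y$ of $\dot M+\dot\beta$, under positive distributions. This vanishes only if $\dot M+\dot\beta$ depends on $x$ alone. The centering conditions then force $\dot M=\dot\beta=0$.

The function is minimized at the origin, so it is also coercive. Minimizing over $\beta$ therefore gives an analytic $\Phi$ with positive definite Hessian. The optimal $\beta$ is $O(\|M\|^2)$, and the cumulant expansion gives
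$$\Phi(M)=\tfrac12\mathbb E_{P_XP_Y}[M^2]+\tfrac16\mathbb E_{P_XP_Y}[M^3]+O(\|M\|^4).$$

A variational objective with quadratic $\psi$ is nested by the Eckart–Young theorem. In every other case under consideration, after rescaling,
$$\Phi(M)=\tfrac12\|M\|^2+c\,\mathbb E_{P_XP_Y}[M^d]+O(\|M\|^{d+1}),\qquad c\ne0,\ d\ge3.$$
Suppose $\Phi$ is nested. By Lemma 13, $c\,\mathbb E[u^d]\,\mathbb E[w^d]=H[u,w]$ for unit $u$ and $w$.

For odd $d$ the right side is bilinear. For even $d$ it is a function of $u$ plus a function of $w$, which forces one factor on the left to be constant. In either case, on at least one of the alphabets, say $\mathcal X$,
$$\mathbb E[z^d]=(\mathbb E[z^2])^{\lfloor d/2\rfloor}\,\lambda(z)\tag{15}$$
for all zero-mean $z$, where $\lambda$ is constant or linear. This polynomial identity extends to complex $z$.

If $d=3$, choose a nonzero complex $z$ supported on three symbols with $\mathbb E[z]=\mathbb E[z^2]=0$. Then (15) gives $\mathbb E[z^3]=0$. The function $z$ takes at most three distinct nonzero values, each with positive probability. The three vanishing moments contradict the invertibility of the Vandermonde matrix.

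If $d\ge4$, differentiate (15) at a nonzero $z$ with $\mathbb E[z]=\mathbb E[z^2]=0$. We get $\mathbb E[z^{d-1}h]=0$ for every zero-mean $h$, so $z^{d-1}$ is constant. Only finitely many lines contain such a $z$. But a quadratic cone in $\mathbb C^m$ with $m\ge3$ contains infinitely many lines, which is a contradiction. ∎
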